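\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cm}{c_{\max}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\bPsi}{\overline{\Psi}}

\title{Enforcing Expected Cost Constraints through Reward Penalties:\\
A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Mai, Varakantham and Hoang turn a constrained Markov decision process
into an unconstrained one by recording the accumulated cost in the state and
penalizing trajectories that exceed the budget. Their main theorem gives a
penalty threshold from which every optimal policy meets the expected cost
constraint. Its proof passes through two lemmas about the cost of the violating
trajectories.

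We prove the theorem, with the same threshold, by taking the expectation of one
identity that holds on every trajectory. The proof needs no lemma and never
estimates the cost of the violating trajectories. We also show that the
threshold cannot be lowered.
\end{abstract}

\section{Introduction}

In Constrained Reinforcement Learning, a cost budget may be required to hold
(a) with probability one; (b) on average; (c) with high probability (VaR); or
(d) up to a small expected overshoot (CVaR). Jiang et al.~\cite{jiang23} treat
all four by penalizing rewards on a cost-augmented state space. The result they
designate as their main one, Theorem~3.5, concerns (b): an explicit penalty makes
every optimal policy of the unconstrained problem feasible. This note simplifies
its proof.

\medskip\noindent\textbf{\textit{Related Work:}}
The formulation and the theorem are due to \cite{jiang23}. A conference version
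is \cite{jiang24}; our numbering and comparisons refer to the arXiv text, which
contains the only proof we have seen. That proof rewrites the objective in terms
of the expected cost carried by violating trajectories. It bounds this quantity
at an optimum (Lemma~3.4), shows that a bound on it implies feasibility
(Lemma~3.3), and combines the two. Cost augmentation itself is older
\cite{bauerle,hou,saute}. Recent work uses it for utility constraints
\cite{moghimi}, spectral risk constraints \cite{ren} and, with telescoping
penalties, average-reward problems \cite{yu}. Comparing a penalized optimum with
a feasible reference policy is the standard device behind Slater-type bounds on
Lagrange multipliers; see, e.g., \cite[Lemma~4.1]{jain}.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item We read the penalty as a charge on \emph{all} cost, refunded when the
trajectory ends within budget. The expected total cost then appears in the
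objective, and the theorem follows by solving for it. This removes both lemmas
and the intermediate quantity they concern.
\item We give a two-action example showing that the threshold is sharp.
\end{itemize}
The original proof is already elementary, and our gain is one of economy rather
than a new method. Our identity rearranges the formula for the penalized return
in \cite[Section~3.1]{jiang23}, which we rederive, and the comparison with a
worst-case feasible policy is also theirs.

\section{Constrained Markov Decision Process}

Consider an MDP with initial state $s_0$, steps $t=0,\dots,T$, discount
$\gamma\in(0,1]$, rewards $r(s,a)$, costs $d(s)\ge0$ and budget $\cm\ge0$. The
return and the cost of a trajectory are
\[
R=\sum_{t=0}^T\gamma^t r(s_t,a_t),\qquad D=\sum_{t=0}^T d(s_t).
\]
Policies may be randomized and history-dependent, and $R$ and $D$ are assumed
integrable under each of them. The state and action spaces are arbitrary. The
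risk-neutral problem is
\begin{equation}\tag{RN-CMDP}\label{rn}
\max_\pi\ \E_\pi[R]\quad\text{s.t.}\quad \E_\pi[D]\le\cm .
\end{equation}
Call a policy \emph{safe} if $D\le\cm$ almost surely under it. The worst-case
problem is to maximize $\E_\pi[R]$ over safe policies. The threshold of
\cite{jiang23} involves the value of this problem, so we assume, as they do, that
a safe policy exists.

\section{Cost Augmented Formulation}

\subsection{The Extended MDP}

The extended state is $(s_t,c_t)$, where $c_0=0$ and $c_{t+1}=c_t+d(s_t)$. Since
$c_t$ is determined by the history, this creates no new policies. For a penalty
parameter $\lambda>0$, the reward at step $t$ is
\begin{equation}\label{reward}
\widetilde r_t=r(s_t,a_t)-\frac{\lambda}{\gamma^t}\cdot
\begin{cases}
0 & \text{if } c_{t+1}\le\cm,\\
c_{t+1} & \text{if } c_t\le\cm<c_{t+1}\quad\text{(the crossing step)},\\
d(s_t) & \text{if } c_t>\cm .
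\end{cases}
\end{equation}
With $\tR=\sum_{t=0}^T\gamma^t\widetilde r_t$, the unconstrained problem is
\begin{equation}\tag{EMDP}\label{emdp}
\max_\pi\ \E_\pi[\tR].
\end{equation}

\subsection{Theoretical Properties}

We state three results, whose proofs are in Appendix~\ref{proofs}:
\begin{itemize}
\item[(i)] Theorem~\ref{main} is the main theorem of \cite{jiang23}.
\item[(ii)] Proposition~\ref{sharp} shows that its threshold is optimal.
\item[(iii)] Proposition~\ref{risk} collects the companion results on VaR and
CVaR. The proof of (i) uses neither (ii) nor (iii).
\end{itemize}
Let $D_{\le}$ equal $D$ if $D\le\cm$, and $0$ otherwise. The constants of
\cite{jiang23}, which we take to be finite, are
\[
\Psi^*=\sup_\pi\E_\pi[R],\qquad
\bPsi=\sup_{\pi\text{ safe}}\E_\pi[R],\qquad
\phi^*=\cm-\sup_\pi\E_\pi[D_\le]\ \ge 0 .
\]
(In their notation, $\E_\pi[D_\le]$ is the unnormalized expectation
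$\widetilde\E_\pi[D\mid D\le\cm]$.)

\begin{theorem}[Feasibility for the risk-neutral CMDP]\label{main}
If $0<\lambda<\infty$ and $\lambda\phi^*\ge\Psi^*-\bPsi$, then every optimal
policy $\pi^*$ of \eqref{emdp} satisfies $\E_{\pi^*}[D]\le\cm$.
\end{theorem}

For $\phi^*>0$ the hypothesis is exactly the original condition
$\lambda\ge(\Psi^*-\bPsi)/\phi^*$. The proof consists of averaging the identity
\begin{equation}\label{identity}
\lambda D=R+\lambda D_\le-\tR .
\end{equation}
The three terms on the right are controlled by $\Psi^*$, $\phi^*$ and $\bPsi$
respectively.

If $\phi^*=0$ and $\Psi^*>\bPsi$, the threshold is $\lambda=\infty$, and this case
is immediate. With $\infty\cdot0=0$, a safe policy has value $\E_\pi[R]$ and every
other policy has value $-\infty$. The optimal policies are then those of the
worst-case problem \cite[Theorem~3.2]{jiang23}, and these are feasible for
\eqref{rn}.

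No smaller threshold can be given in terms of the same constants.

\begin{proposition}[Sharpness]\label{sharp}
Let $0<\phi\le\cm$, $\Delta>0$ and $0<\lambda<\Delta/\phi$. There is a finite CMDP
with budget $\cm$, $\phi^*=\phi$ and $\Psi^*-\bPsi=\Delta$ in which every optimal
policy of \eqref{emdp} has expected cost greater than $\cm$.
\end{proposition}

For the other constraint types, \cite{jiang23} changes the two nonzero entries
after the brace in \eqref{reward}. Summing them along a trajectory gives
$\tR=R-\lambda G$, where $G=0$ if $D\le\cm$ and otherwise $G$ is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Penalty & Crossing step $t$ & Each later step $u$ & Total $G$\\
\midrule
Original & $c_{t+1}$ & $d(s_u)$ & $D$\\
VaR & $t+1$ & $1$ & $T+1$\\
CVaR & $c_{t+1}-\cm$ & $d(s_u)$ & $D-\cm$\\
\bottomrule
\end{tabular}
\end{center}
The next statement is included for completeness. Its first part is Everett's
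theorem \cite{everett}, and its second is the bound used in \cite{jiang23}.

\begin{proposition}[VaR and CVaR constraints]\label{risk}
Let $0<\lambda<\infty$, let $\pi^*$ solve \eqref{emdp} under any of the three
penalties, and put $b=\E_{\pi^*}[G]$. Then $\pi^*$ maximizes $\E_\pi[R]$ subject
to $\E_\pi[G]\le b$, and $b\le(\Psi^*-\bPsi)/\lambda$.
\end{proposition}

The three rows give Theorems~3.6--3.8 of \cite{jiang23}. In the first row,
$\cm P_{\pi^*}(D>\cm)\le b$. Hence, for $\alpha,\cm>0$, the condition
$\lambda\ge(\Psi^*-\bPsi)/(\alpha\cm)$ forces $P_{\pi^*}(D>\cm)\le\alpha$. In the
other two rows the constraint reads $P_\pi(D>\cm)\le b/(T+1)$ and
$\E_\pi[(D-\cm)^+]\le b$, and $b\to0$ as $\lambda\to\infty$. As in the proofs in
\cite{jiang23}, the level $b$ depends on the chosen $\pi^*$.

\section{Conclusion}

The feasibility theorem for reward penalties on augmented states follows from the
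expectation of a single trajectory identity, and its threshold is sharp. The
limitations of the original theorem remain: it guarantees feasibility for
\eqref{rn} but not optimality, and its threshold is finite only when $\phi^*>0$ or
$\Psi^*=\bPsi$.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}

\textbf{Theorem~\ref{main}.} \emph{If $0<\lambda<\infty$ and
$\lambda\phi^*\ge\Psi^*-\bPsi$, then every optimal policy $\pi^*$ of \eqref{emdp}
satisfies $\E_{\pi^*}[D]\le\cm$.}

\begin{proof}
Costs are nonnegative, so a trajectory with $D\le\cm$ pays no penalty. Any other
trajectory has a unique crossing step $t$ and pays
$\lambda\bigl(c_{t+1}+d(s_{t+1})+\dots+d(s_T)\bigr)=\lambda D$. In both cases
$\lambda D=R+\lambda D_\le-\tR$. Safe policies pay nothing, so optimality gives
$\E_{\pi^*}[\tR]\ge\bPsi$. Therefore
\[
\lambda\,\E_{\pi^*}[D]
=\E_{\pi^*}\bigl[R+\lambda D_\le-\tR\bigr]
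\le\Psi^*+\lambda(\cm-\phi^*)-\bPsi
\le\lambda\cm .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

\begin{proof}
Choose $v$ with $\phi<v<\Delta/\lambda$, and put $q=\phi/\cm\in(0,1]$. Take $T=1$,
$d(s_0)=0$, zero reward at step $1$, and two actions at $s_0$. The first earns $0$
and leads to a state of cost $0$. The second earns $\Delta$ and leads to a state
of cost $\cm$ with probability $1-q$, and to a state of cost $v/q>\cm$ with
probability $q$.

A policy that takes the second action with probability $x$ is safe only for $x=0$,
and it has
\[
\E[R]=x\Delta,\qquad \E[D_\le]=x(\cm-\phi),\qquad \E[\tR]=x(\Delta-\lambda v).
\]
Thus $\Psi^*=\Delta$, $\bPsi=0$ and $\phi^*=\phi$. Since $\Delta>\lambda v$, every
optimal policy has $x=1$, and its expected cost is $\cm-\phi+v>\cm$.
\end{proof}

\subsection{Proof of Proposition~\ref{risk}}

\begin{proof}
Optimality of $\pi^*$ says that, for every $\pi$,
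\[
\E_\pi[R]+\lambda\bigl(b-\E_\pi[G]\bigr)\le\E_{\pi^*}[R].
\]
If $\E_\pi[G]\le b$, this gives $\E_\pi[R]\le\E_{\pi^*}[R]$. For safe $\pi$ we have
$\E_\pi[G]=0$, and the supremum over such $\pi$ gives
$\bPsi+\lambda b\le\Psi^*$.
\end{proof}

\section{Several Constraints}

Suppose there are $K$ costs $D^k$ with budgets $\cm^k$ and parameters
$0<\lambda_k<\infty$, and that the $K$ penalties of the form \eqref{reward} are all
subtracted from the reward. A safe policy now respects every budget, and $D^k_\le$
and $\phi^*_k$ are defined for each cost as before. Fix $k$. The other penalties
are nonnegative, so \eqref{identity} becomes
\[
\lambda_kD^k\le R+\lambda_kD^k_\le-\tR .
\]
An optimal $\pi^*$ still has $\E_{\pi^*}[\tR]\ge\bPsi$. Taking expectations as in
the proof of Theorem~\ref{main} gives $\E_{\pi^*}[D^k]\le\cm^k$ whenever
$\lambda_k\phi^*_k\ge\Psi^*-\bPsi$. This recovers the multi-constrained version of
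the theorem in the appendix of \cite{jiang23}.

\end{document}
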